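# Exact and Variational Likelihood Inference for Generalized Additive and Mixed Models with General Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generalized additive model is written as a mixed model, its likelihood is a high-dimensional integral. Hui, You, Shang and Müller (2019) replaced this integral by a variational lower bound, and left open how much error this causes in the likelihood and in the information matrix. For non-normal responses, even the exact likelihood has had a distribution theory only for special designs.

We treat both problems for Poisson and Bernoulli responses, without assuming a clustered, crossed or stationary design. Our conditions concern the associated normal linear smoother, and allow its effective degrees of freedom $\bar D$ to be as large as $n^{1-\delta}$. We prove that Wald intervals and likelihood ratio tests based on the exact likelihood are asymptotically valid, jointly for the parametric coefficients and the smoothing parameters. When leverage is evenly spread, their variational counterparts are equivalent to them for $\bar D\le n^{2/3-\delta}$, and the exponent $2/3$ cannot be improved. In contrast, the variational version of Louis' information matrix is inconsistent in general. It can have a negative diagonal entry even when the variational gap tends to zero. We give a closed-form replacement and bound its error in finite samples. For Poisson responses we also give a sharp closed-form bound on the gap itself.

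## 1 Introduction

Generalized additive models (GAMs) are often fitted by treating the spline coefficients as normal random effects. The smoothing parameters then become precision components, and a single marginal likelihood can be used to estimate everything. For non-normal responses this likelihood is intractable. Hui et al. (2019) proposed a variational approximation (VA) to it, with closed-form updates for the smoothing parameters and a variational version of the information formula of Louis (1982). They proved asymptotic normality of the parametric component for $o(n^{1/5})$ fixed spline coefficients and given, asymptotically negligible smoothing parameters. They identified the approximation error in the marginal likelihood and in the information matrix as an open problem.

Part of the difficulty is that the exact likelihood is itself poorly understood. Linear mixed models have long had a theory for general designs (Miller, 1977; Jiang, 1996). For generalized linear mixed models, results have come one design at a time. Examples are independent clusters (Jiang et al., 2022), crossed effects (Jiang, 2013, 2025) and latent factor models (Cui and Xu, 2026). The distribution theory for VA in Hall et al. (2011) concerns a Poisson model with one random intercept. A GAM has none of these structures, because every smooth involves every observation.

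A second line of work studies approximations to a single high-dimensional integral. The bounds of Katsevich and Rigollet (2024) for Gaussian VA, and of Katsevich and Spokoiny (2025) for the Laplace approximation, require the squared dimension or squared effective dimension to be small compared with $n$. Katsevich and Katsevich (2026) expand the log-integral in much higher dimension. They assume bounded operator norms for the standardized derivatives, which fails for localized bases. Ogden (2021) treats nested designs, and points out that inference should depend on the error in the score rather than the error in the log-likelihood.

In this article we compare the exact score and information with their variational counterparts for a general design. The comparison remains accurate when the joint posterior is far from normal. It rests on a dimension-free Poincaré inequality for the posterior, obtained from a theorem of Milman (2009). We combine this with a change of the missing data under which the complete score is almost constant. The same estimates then give a distribution theory for the exact likelihood.

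The contributions are as follows: 1) we prove the validity of exact likelihood inference for all parameters, which to our knowledge is the first such result for general designs with Poisson or Bernoulli responses; 2) we show that VA reproduces this inference up to a sharp threshold of $n^{2/3}$ effective degrees of freedom; 3) we show that the variational Louis matrix is inconsistent, and bound the error of a replacement; 4) we bound the Poisson variational gap for every data set, with the best constant. Proofs are in the Appendix.

## 2 Generalized Additive Models

Given $\beta=(\beta_1^\top,\dots,\beta_q^\top)^\top$, let $y_1,\dots,y_n$ be independent with log-densities $y_i\eta_i-b(\eta_i)+c(y_i)$, where
$$
\eta_i=x_i^\top\kappa+\sum_{j=1}^q z_{ij}^\top\beta_j=x_i^\top\kappa+z_i^\top\beta,\qquad \beta_j\sim\mathcal N_{d_j}\{0,(\lambda_jS_j)^{-1}\}\ \text{independently}. \tag{1}
$$
Here $b(\eta)=e^\eta$ for Poisson responses and $b(\eta)=\ln(1+e^\eta)$ for Bernoulli responses. In both cases $e^{-|\eta|}/4\le b''(\eta)\le e^{|\eta|}$, and $|b^{(\nu)}|\le b''$ for $\nu=3,4,5$.

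The $n\times p$ matrix $X$ has full column rank, with $p=0$ allowed. The matrices $Z=(Z_1,\dots,Z_q)$ and $S_j\succ0$ are arbitrary, so a "smooth" may also be a random factor or a spatial field. Let $S_\lambda$ be block diagonal with blocks $\lambda_jS_j$. We write $|\cdot|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\|a_j\|_j^2=\lambda_ja_j^\top S_ja_j$.

The parameter is $\theta=(\kappa,\rho)$ with $\rho_j=\ln\lambda_j$. Let $\ell(\theta)$ be the marginal log-likelihood and $\mathcal I(\theta)=-\nabla^2\ell(\theta)$ the observed information. A direction in parameter space is written $u=(k,r)\in\mathbb R^p\times\mathbb R^q$.

Put $K_j=Z_j(\lambda_jS_j)^{-1}Z_j^\top$ and $K=\sum_jK_j$. For positive weights $w$, with $W=\operatorname{diag}(w)$, define
$$
A_w=(S_\lambda+Z^\top WZ)^{-1},\qquad \Sigma_w=W^{-1}+K,\qquad D_j(w)=\operatorname{tr}(\Sigma_w^{-1}K_j)=d_j-\lambda_j\operatorname{tr}\{S_j(A_w)_{jj}\},
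$$
$$
J(w)=X^\top\Sigma_w^{-1}X,\qquad G(w)_{jl}=\tfrac12\operatorname{tr}(\Sigma_w^{-1}K_j\Sigma_w^{-1}K_l),\qquad F(w)=\operatorname{diag}\{J(w),G(w)\}.
$$
Thus $F(w)$ is the Fisher information of the working model $\mathcal N(X\kappa,\Sigma_w)$ familiar from Breslow and Clayton (1993).

A bar denotes unit weights, so barred quantities do not depend on the responses. The leverages, their maximum, and the effective degrees of freedom are
$$
\bar v_i=z_i^\top\bar Az_i,\qquad \bar v=\max_i\bar v_i,\qquad \bar D=\sum_i\bar v_i=\sum_j\bar D_j .
$$
Leverage is *evenly spread* if $\bar v=O(\bar D/n)$.

## 3 Variational Approximations for GAMs

For a variational distribution $\mathcal N(a,A)$, let $m_i=x_i^\top\kappa+z_i^\top a$ and $v_i=z_i^\top Az_i$. The variational log-likelihood is
$$
\underline\ell(\theta)=\max_{a,A}\Big[\sum_i\{y_im_i-\psi(m_i,v_i)+c(y_i)\}-\mathrm{KL}\{\mathcal N(a,A)\,\|\,\mathcal N(0,S_\lambda^{-1})\}\Big].
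$$
Here $\psi(m,v)$ is either the expectation of $b$ under $\mathcal N(m,v)$, as in Ormerod and Wand (2012), or the bound in Section 3.2.

With the expectation, the objective is strictly concave in $a$ and the Cholesky factor of $A$ (Challis and Barber, 2013). With the bound, it is strictly concave in $(a,A)$. Put $\mu(m,v)=\partial_m\psi$ and $w(m,v)=2\partial_v\psi$. The *variational fit* at $\theta$ is then the unique solution of
$$
S_\lambda a=Z^\top(y-\mu),\qquad A=A_w,\qquad \mu_i=\mu(m_i,v_i),\qquad w_i=w(m_i,v_i). \tag{2}
$$
By the envelope theorem,
$$
u^\top\nabla\underline\ell(\theta)=U(\mu,w,a):=k^\top X^\top(y-\mu)+\tfrac12\sum_jr_j\{D_j(w)-\|a_j\|_j^2\}. \tag{3}
$$
The equations $D_j(w)=\|a_j\|_j^2$ describe the fixed points of the smoothing parameter update of Hui et al. (2019).

For $0\le v\le1$ we shall need
$$
|\mu-b'(m)-\tfrac12b'''(m)v|\le2b''(m)v^2,\qquad |w-b''(m)|\le2b''(m)v,\qquad \tfrac14\le\frac{\partial_m\mu}{b''(m)}\le2. \tag{4}
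$$
When $\psi$ is the expectation, $\partial_v\psi=\frac12\partial_m^2\psi$. This gives $\partial_m\mu=w$, $|\partial_vw|\le w/2$ and $|\partial_v^2\mu|\le w/4$, and (4) follows.

### 3.1 Poisson Responses

Here $\psi=\mu=w=e^{m+v/2}$. The error in the log-likelihood can be bounded from the fit alone.

**Theorem 1.** *For Poisson responses, and for every design, data set and $\theta$,*
$$
0\le\ell(\theta)-\underline\ell(\theta)\le\frac1{12}\sum_{i=1}^n\mu_iv_i^2 .
$$
*The constant $1/12$ cannot be reduced.*

With evenly spread leverage and means bounded away from zero and infinity, the bound has order $\bar D^2/n$. It therefore ceases to be small at $\bar D\asymp n^{1/2}$. Section 5 shows that variational inference remains valid well beyond this point.

### 3.2 Bernoulli Responses

The expectation of $b$ now requires univariate quadrature. This can be avoided by the tilted bound of Saul et al. (1996) and Knowles and Minka (2011), which we write as
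$$
\psi(m,v)=\max_{0<\mu<1}\{\mu m-\mu\ln\mu-(1-\mu)\ln(1-\mu)+\tfrac12v\mu(1-\mu)\}.
$$
This function is convex in $(m,v)$. Its maximizer satisfies $\mu=b'(m')$ with $m'=m+(\frac12-\mu)v$. Moreover $w=b''(m')$, $b'''(m')=w(1-2\mu)$ and $\partial_m\mu=w/(1+wv)$. Expanding $b'(m)$, $b''(m)$ and $b'''(m)$ about $m'$ gives (4).

Hui et al. (2019) use $\psi=\ln(1+e^{m+v/2})$ instead. That choice has $w(m,0)=b'(m)$ rather than $b''(m)$. It violates (4), and our results do not apply to it.

## 4 Inference

### 4.1 Two Information Matrices

Let $\ell_{\rm com}$ be the complete log-likelihood. The variational Louis matrix is
$$
\mathcal I_{\rm v}=\mathrm E(-\nabla^2\ell_{\rm com}-\nabla\ell_{\rm com}\nabla\ell_{\rm com}^\top),
$$
evaluated at the VA estimate, with the expectation taken under $\mathcal N(a,A)$. For Poisson responses, put $v_{il}=z_i^\top Az_l$. The lognormal covariance formula and $X^\top(y-\mu)=0$ give
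$$
(\mathcal I_{\rm v})_{\kappa\kappa}=J(w)-\sum_{i,l}w_iw_l\,(e^{v_{il}}-1-v_{il})\,x_ix_l^\top . \tag{5}
$$
When leverages are small, the last sum is small compared with $X^\top WX$. It need not be small compared with $J(w)$, because the smooths may absorb most of a parametric covariate. Section 6.2 shows that this causes inconsistency.

We use instead the observed information of the working model, defined by
$$
u^\top\mathcal I_{\rm c}(w,a)\,u=\Big\|Xk-\sum_jr_jZ_ja_j\Big\|^2_{\Sigma_w^{-1}}-r^\top G(w)r+\tfrac12\sum_jr_j^2\{D_j(w)-\|a_j\|_j^2\}. \tag{6}
$$
This needs no simulation, and its last term vanishes at the VA estimate.

### 4.2 Error in the Score and the Information

For $B\ge1$, call $\theta$ *$B$-regular* if the posterior at $\theta$ gives probability at least $1/2$ to $\{\max_i|\eta_i|\le B\}$. If the data come from (1) at $\theta$, Markov's inequality shows that regularity fails with probability at most $2\Pr(\max_i|\eta_i|>B)$. We measure directions by
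$$
\|u\|_a^2=k^\top\bar Jk+\sum_jr_j^2(\bar D_j+\|a_j\|_j^2).
$$

**Theorem 2.** *There are universal constants $C_0$ and $C$ with the following property. Suppose that $\theta$ is $B$-regular, $\bar v\le e^{-C_0B}$ and $\bar v^3\bar D\le1$. Let $(a,w)$ be the variational fit at $\theta$. Then for every $u$,*
$$
|u^\top\{\nabla\ell(\theta)-\nabla\underline\ell(\theta)\}|\le e^{CB}\,\bar v\bar D^{1/2}\,\|u\|_a, \tag{7}
$$
$$
|u^\top\{\mathcal I(\theta)-\mathcal I_{\rm c}(w,a)\}u|\le e^{CB}\,(\bar v^{1/2}+\bar v^{3/2}\bar D^{1/2})\,\|u\|_a^2. \tag{8}
$$

The theorem is deterministic, and its constants do not depend on $n$, $p$, $q$ or the number of basis functions. For $r=0$, the error in (8) is relative to the information that remains after adjusting for the smooths. The bound therefore holds under any degree of confounding between $X$ and $Z$.

## 5 Asymptotic Theory

Now let the data come from the mixed model (1) at $\theta^0$, so that the smoothing parameters have true values. The numbers $p$ and $q$ are fixed. The design, the penalties and $\theta^0$ may depend on $n$ in any way, and barred quantities are evaluated at $\theta^0$. Let
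$$
\bar Q=(X,Z)^\top(X,Z)+\operatorname{diag}(0,S_\lambda),
$$
with blocks indexed by $j=0,\dots,q$, and put $z_{i0}=x_i$. For some constants $c,\delta>0$ we consider the following conditions.

- (C1) $\max_i(|x_i^\top\kappa^0|+K_{ii})=O(1)$.
- (C2) $\check v:=\max_{i}\max_{0\le j\le q}z_{ij}^\top(\bar Q^{-1})_{jj}z_{ij}\le n^{-\delta}$.
- (C3) $\bar D\ge n^\delta$, and the smallest eigenvalue of $\bar G$ is at least $c\bar D$.
- (C4) $\bar v^2\bar D\le n^{-\delta}$.

Condition (C1) bounds the mean and variance of each linear predictor, but not their maximum. Condition (C2) says that each additive term could be estimated pointwise if the responses were normal. It implies $\bar v\le q^2n^{-\delta}$. Condition (C3) makes the smoothing parameters identifiable, and requires the smooths to have degrees of freedom of the same order. Only VA needs (C4). With evenly spread leverage, (C4) says that $\bar D$ is polynomially smaller than $n^{2/3}$.

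We study roots of the likelihood equations within a growing number of standard errors of the truth, namely in
$$
\Theta_n=\{\theta:\|\theta-\theta^0\|_{\bar F}\le t_n\},\qquad t_n=n^{\delta/10}.
$$

**Theorem 3.** *Assume (C1)–(C3). With probability tending to one, $\ell$ is strictly concave on $\Theta_n$ and has an interior maximizer $\tilde\theta$. For every deterministic sequence of nonzero vectors $c_n$,*
$$
\frac{c_n^\top(\tilde\theta-\theta^0)}{\{c_n^\top\mathcal I(\tilde\theta)^{-1}c_n\}^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad 2\{\ell(\tilde\theta)-\ell(\theta^0)\}\xrightarrow{d}\chi^2_{p+q}. \tag{9}
$$

The information can remain random in the limit, because it depends on the realized smooths. The proof shows that, along subsequences, the model is locally asymptotically mixed normal.

**Theorem 4.** *Assume (C1)–(C4). With probability tending to one, $\underline\ell$ attains its maximum over $\Theta_n$ in the interior. Uniformly over its stationary points $\hat\theta\in\Theta_n$,*
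$$
\|\hat\theta-\tilde\theta\|_{\bar F}=o_p(1).
$$
*Let $(\hat a,\hat w)$ be the variational fit at $\hat\theta$. Then (9) remains true with $\hat\theta$ in place of $\tilde\theta$, $\underline\ell$ in place of $\ell$, and either $\mathcal I_{\rm c}(\hat w,\hat a)$ or $F(\hat w)$ in place of $\mathcal I(\tilde\theta)$.*

In this range VA loses no first-order efficiency relative to the exact likelihood. It also gives valid standard errors for the smoothing parameters.

## 6 Examples

### 6.1 Additive and Crossed Designs

Suppose that $(X,Z)^\top(X,Z)$ is bounded below by a fixed positive multiple of its block diagonal part, which is the usual exclusion of concurvity. Then $\bar Q$ and $Z^\top\bar\Sigma^{-1}Z$ are comparable to the matrices obtained by fitting each term separately. Conditions (C2) and (C3) can therefore be checked one term at a time.

For instance, let $X$ have leverages $O(1/n)$ and let $X\kappa^0$ have bounded entries. Let each $K_j$ have eigenvalues of order $nl^{-\alpha}$ for $l\le d_j$, where $\alpha>1$ and $d_j\ge n^{1/\alpha}$, with eigenvector entries $O(n^{-1/2})$. Then $\bar D\asymp n^{1/\alpha}$ and $\check v\asymp\bar D/n$. Theorem 3 applies for every $\alpha>1$, and Theorem 4 applies for $\alpha>3/2$. A univariate penalty of order $m$ corresponds to $\alpha=2m$.

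As a second example, take a complete $m\times m$ crossed design with an intercept and fixed variance components. Then $\check v=O(1/m)$, $\bar D\sim2m$ and $\bar G/m\to I/2$. Both theorems apply.

### 6.2 Two Failures

Consider Poisson responses in $d$ cells of size $N$, with one coefficient per cell and $S_1=I$. This is a piecewise constant smooth, and $n=dN$.

**Theorem 5.** *Let $N\to\infty$.*

*(a) Take $p=0$, $\lambda^0=N$ and $d/N^2\to\tau\in(0,\infty)$. Then (C1)–(C3) hold, leverage is evenly spread, and $\bar D\asymp n^{2/3}$. With probability tending to one $\underline\ell$ has a stationary point in $\Theta_n$. For any such point $\hat\rho$,*
$$
(d/8)^{1/2}(\tilde\rho-\rho^0)\xrightarrow{d}\mathcal N(0,1),\qquad (d/8)^{1/2}(\hat\rho-\rho^0)\xrightarrow{d}\mathcal N\{(\tau/512)^{1/2},1\}.
$$

*(b) Let $\kappa$ be an intercept, let $(\kappa^0,\lambda^0)$ be fixed, and take $d=\lfloor N^{1/2}\rfloor$. Then (C1)–(C4) hold and $\ell(\hat\theta)-\underline\ell(\hat\theta)=o_p(1)$, but*
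$$
(\mathcal I_{\rm v})_{\kappa\kappa}\big/\mathcal I(\hat\theta)_{\kappa\kappa}\xrightarrow{p}1-\frac1{2\lambda^0}.
$$

Part (a) shows that the exponent $2/3$ is sharp. At that order VA oversmooths, by a number of standard errors that grows without bound with $\tau$. In part (b), the variational Louis entry is negative in the limit whenever the random effect variance exceeds two.

## 7 Discussion

The value of the variational bound and the inference based on it have different ranges of validity. With evenly spread leverage, the bound can be inaccurate from $n^{1/2}$ degrees of freedom onwards. Inference remains valid up to $n^{2/3-\delta}$, provided the information matrix is computed from (6) or from $F(\hat w)$. Exact likelihood inference remains valid up to $n^{1-\delta}$.

Theorems 3 and 4 are local, and do not exclude maxima outside $\Theta_n$. They assume that the mixed model generates the data, whereas Theorems 1 and 2 do not. Condition (C3) excludes smooths whose degrees of freedom have different orders. Finally, Theorem 5(a) concerns the smoothing parameter, and we have not determined how much further inference on $\kappa$ alone remains valid when $\lambda$ is estimated.

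## Appendix: Proofs

### A.1 Conventions and Tools

We write $x\lesssim y$ for $x\le e^{CB}y$, using the positive semidefinite order for matrices. Until Section A.5 the constant $C$ is universal. In Sections A.3–A.5 all weights lie in $[e^{-CB},e^{CB}]$, so weighted quantities are comparable to barred ones in this sense. The posterior has Gaussian tails and all integrands grow at most exponentially. This justifies the differentiations and integrations by parts below.

We use five published results.

- (T1) A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq M^{-1}$, satisfies $\operatorname{Var}f\le\mathrm E\|\nabla f\|_M^2$ (Brascamp and Lieb, 1976).
- (T2) Two log-concave probability measures on $\mathbb R^d$ at total variation distance at most $1/2$ have Poincaré constants that agree up to a universal factor (Milman, 2009, Theorems 1.5 and 5.5).
- (T3) A centered log-concave variable $\zeta$ with variance $\sigma^2$ satisfies $\Pr(|\zeta|>t\sigma)\le e^{1-t}$ (Lovász and Vempala, 2007).
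- (T4) For standard normal $g$ and a vector field $f$ in the Gaussian Sobolev space, $\mathrm E\{g^\top f(g)-\operatorname{div}f(g)\}^2\le\mathrm E|f|^2+\mathrm E\|\nabla f\|_{\rm Frob}^2$ (Nualart, 2006, Section 1.3).
- (T5) If unit vectors $e_i$ and numbers $h_i>0$ satisfy $\sum_ih_ie_ie_i^\top\preceq I$, then $\mathrm E\prod_if_i(e_i^\top g)^{h_i}\le\prod_i\{\mathrm Ef_i(e_i^\top g)\}^{h_i}$ for standard normal $g$ and $f_i\ge0$. This is the geometric Brascamp–Lieb inequality (Ball, 1989), after completing the sum to $I$ with constant functions.

Given weights $w$, define
$$
\tilde z_i=A_w^{1/2}z_i,\qquad H=\sum_iw_i\tilde z_i\tilde z_i^\top,\qquad P_j=A_w^{1/2}\lambda_jS_jA_w^{1/2},
$$
where $S_j$ is padded with zeros. Then $H+\sum_jP_j=I$. Put $P=\sum_jr_jP_j$ and $P^{(2)}=\sum_jr_j^2P_j$.

Since $\sum_jP_j\preceq I$, Cauchy–Schwarz gives $P^2\preceq P^{(2)}$. The same argument for $\Sigma_w^{-1/2}K_j\Sigma_w^{-1/2}$ gives $2r^\top G(w)r\le\sum_jr_j^2D_j(w)$. As $P_j$ has rank $d_j$,
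$$
\operatorname{tr}(P_jH)\le\operatorname{tr}\{P_j(I-P_j)\}\le d_j-\operatorname{tr}P_j=D_j(w).
$$
Together with $H\preceq I$, these facts give
$$
\Big|\sum_i\phi_i\tilde z_i\Big|^2\lesssim\sum_i\phi_i^2,\qquad \sum_i|P\tilde z_i|^2\lesssim\operatorname{tr}(P^{(2)}H)\lesssim\sum_jr_j^2\bar D_j. \tag{10}
$$

We also need a stability property. Suppose each $w_i$ changes by at most $t$, each $\rho_j$ by at most $\min(t,1)$, and each $a_j$ by at most $t\bar D_j^{1/2}$ in $\|\cdot\|_j$. Then
$$
\text{the changes in }u^\top\mathcal I_{\rm c}u\text{ and }u^\top Fu\text{ are}\ \lesssim(t+t^2)\|u\|_a^2. \tag{11}
$$
To see this, note that $Z^\top\Sigma_w^{-1}Z\preceq S_\lambda$. Hence $\|\sum_jr_jZ_ja_j\|^2_{\Sigma_w^{-1}}\le\sum_jr_j^2\|a_j\|_j^2$, which controls the change due to $a$. It also shows that each term of (6) is $\lesssim\|u\|_a^2$, and this remains true with $|r_j|$ in place of $r_j$. The other changes alter $\Sigma_w^{-1}$, $K_j$ and the nonnegative entries of $G$ by relative amounts $\lesssim t$.

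### A.2 Proof of Theorem 1

The lower bound is Jensen's inequality. For the upper bound, discard observations with $z_i=0$, and let $\xi_i=z_i^\top(\beta-a)$ with $\beta\sim\mathcal N(a,A)$. By (2), the log-ratio of the joint density to the variational density is a constant minus $\sum_iR_i$, where
$$
R_i=\mu_i\{e^{\xi_i-v_i/2}-1-\xi_i-\tfrac12(\xi_i^2-v_i)\}.
$$
Since $\mathrm ER_i=0$, the constant is $\underline\ell$. Thus $\ell-\underline\ell=\ln\mathrm E\exp(-\sum_iR_i)$.

Take $e_i=A^{1/2}z_i/v_i^{1/2}$ and $h_i=\mu_iv_i$. Then $\sum_ih_ie_ie_i^\top=H\preceq I$, so (T5) gives
$$
\ell-\underline\ell\le\sum_ih_i\ln\mathrm Ee^{-R_i/h_i}.
$$
In each expectation the quadratic term cancels the exponent of the normal density. With $\alpha=1/v_i$, Stirling's bound gives
$$
\mathrm Ee^{-R_i/h_i}=\Big(\frac{\alpha}{2\pi}\Big)^{1/2}e^\alpha\int e^{\alpha t-\alpha e^t}dt=\Big(\frac{\alpha}{2\pi}\Big)^{1/2}e^\alpha\alpha^{-\alpha}\Gamma(\alpha)\le e^{1/(12\alpha)}.
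$$
This proves the bound.

For sharpness, take one observation $y\ge1$ with $z=1$ and let $\lambda\to0$. Then $\mu\to y$ and $v\to1/y$. The gap tends to the Stirling remainder of $\ln\Gamma(y)$, which is asymptotic to $1/(12y)$ as $y\to\infty$. ∎

### A.3 The Exact Score and Information

In this section $\theta$ is $B$-regular, $\bar v\le e^{-C_0B}$, and expectations are under the posterior. No bound on $\bar D$ is needed. Define
$$
a^*=\mathrm E\beta,\qquad m_i^*=\mathrm E\eta_i,\qquad \zeta_i=\eta_i-m_i^*,\qquad \mu_i^*=\mathrm Eb'(\eta_i),\qquad w_i^*=\mathrm Eb''(\eta_i).
$$
Form $\tilde z_i$, $H$ and $P_j$ with the weights $w^*$, and let $v_i^*=|\tilde z_i|^2$.

The gradient of the log-posterior has mean zero, so $S_\lambda a^*=Z^\top(y-\mu^*)$. Hence $g=A_{w^*}^{-1/2}(\beta-a^*)$ has density proportional to $e^{-V}$, where
$$
V(g)=\tfrac12|g|^2+\sum_iR_i(\tilde z_i^\top g),\qquad R_i(\zeta)=b(m_i^*+\zeta)-\mu_i^*\zeta-\tfrac12w_i^*\zeta^2 .
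$$
Derivatives of $R_i$ are evaluated at $\zeta_i=\tilde z_i^\top g$. By construction $\mathrm Eg=0$ and $\mathrm ER_i'=\mathrm ER_i''=0$. Put $\Phi=\nabla V-g=\sum_iR_i'\tilde z_i$.

**Lemma 1.** *We have $\operatorname{Var}f\lesssim\mathrm E|\nabla_gf|^2$, $\operatorname{Var}\zeta_i\lesssim\bar v_i$ and $|m_i^*|\le B+1$. Moreover,*
$$
\operatorname{Cov}\Phi=\operatorname{Cov}g-I=-\mathrm E\,\Phi g^\top\lesssim\bar vH, \tag{12}
$$
$$
|w_i^*-b''(m_i^*)|\lesssim\bar v_i,\qquad |\mu_i^*-b'(m_i^*)-\tfrac12b'''(m_i^*)v_i^*|\lesssim\bar v\bar v_i. \tag{13}
$$

*Proof.* The set $\{\beta:\max_i|\eta_i|\le B\}$ is convex and has posterior probability at least $1/2$. On it, the negative log-posterior has Hessian at least $\frac14e^{-B}\bar A^{-1}$. Apply (T1) to the posterior conditioned on this set, and then (T2) in the coordinates $\bar A^{-1/2}\beta$. This gives $\operatorname{Var}f\lesssim\mathrm E\|\nabla_\beta f\|_{\bar A}^2$ for the full posterior.

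In particular $\operatorname{Var}\zeta_i\lesssim\bar v_i$. Chebyshev's inequality and regularity then give $|m_i^*|\le B+1$. By (T3), $\mathrm E|\zeta_i|^\nu e^{4|\zeta_i|}\lesssim\bar v_i^{\nu/2}$ for $\nu\le4$. Taylor's theorem now gives the first part of (13), and also $\|R_i''\|_{L^4}\lesssim\bar v_i^{1/2}$. Thus the weights $w^*$ are comparable to one, and the Poincaré inequality transfers to $g$.

Integration by parts gives $\mathrm E\nabla Vg^\top=I$ and $\mathrm E\nabla V\nabla V^\top=\mathrm E\nabla^2V=I$. These imply the equalities in (12). For any vector $h$, the Poincaré inequality and (10) give
$$
\operatorname{Var}(h^\top\Phi)\lesssim\mathrm E\Big|\sum_iR_i''(\tilde z_i^\top h)\tilde z_i\Big|^2\lesssim\bar v\,h^\top Hh,
$$
which completes (12). It follows that $|\mathrm E\zeta_i^2-v_i^*|\lesssim\bar v\bar v_i$.

Another integration by parts gives $\mathrm E(\zeta_i^2\tilde z_i^\top\nabla V)=2v_i^*\mathrm E\zeta_i=0$. Therefore
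$$
|\mathrm E\zeta_i^3|=|\mathrm E(\zeta_i^2\tilde z_i^\top\Phi)|\lesssim\bar v_i(\bar v\bar v_i)^{1/2}\le\bar v\bar v_i .
$$
Expanding $b'(m_i^*+\zeta_i)$ with a fourth-order remainder proves the second part of (13). ∎

The next proof standardizes the random effects by a normal approximation to their posterior. Tan (2021) uses a transformation of this kind for computation.

**Lemma 2.** *Let $\dot a^*$ be the derivative of the posterior mean in the direction $u$. Then*
$$
|u^\top\nabla\ell-U(\mu^*,w^*,a^*)|\lesssim\bar v\sum_j|r_j|\bar D_j,\qquad |u^\top\{\mathcal I-\mathcal I_{\rm c}(w^*,a^*)\}u|\lesssim\bar v^{1/2}\|u\|_{a^*}^2,
$$
*and $\|(k,\dot a^*)\|_{\bar Q}\lesssim\|u\|_{a^*}$, with $\bar Q$ evaluated at $\theta$.*

*Proof.* Hold the starred quantities fixed, and put $\tilde y_i=m_i^*+(y_i-\mu_i^*)/w_i^*$. Up to a constant,
$$
y_i\eta-b(\eta)=-\tfrac12w_i^*(\tilde y_i-\eta)^2-R_i(\eta-m_i^*).
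$$
Let $\ell_W(s)$ be the log-likelihood of the normal model $\tilde y\sim\mathcal N(X\kappa,\Sigma_{w^*})$ at $\theta+su$. At $s=0$ we have $\Sigma_{w^*}^{-1}(\tilde y-X\kappa)=y-\mu^*$ and $K_j(y-\mu^*)=Z_ja_j^*$. Direct differentiation, with dots denoting derivatives at $s=0$, gives
$$
\dot\ell_W=U(\mu^*,w^*,a^*),\qquad -\ddot\ell_W=u^\top\mathcal I_{\rm c}(w^*,a^*)u .
$$

In the normal model, $A_{w^*}^{-1/2}\beta$ has posterior $\mathcal N\{\alpha(s),T(s)^2\}$, where $T(s)=(H+\sum_je^{sr_j}P_j)^{-1/2}$ and $\alpha(0)=A_{w^*}^{-1/2}a^*$. We have
$$
\dot T=-\tfrac12P,\qquad \ddot T=\tfrac34P^2-\tfrac12P^{(2)},\qquad \dot\alpha=-P\alpha(0)-\sum_iw_i^*\tilde z_ix_i^\top k .
$$
Substitute $\beta=A_{w^*}^{1/2}\{\alpha(s)+T(s)g\}$ in the exact likelihood. Up to a constant, $\ell(\theta+su)=\ell_W(s)+\Delta(s)$, where
$$
\Delta(s)=\ln\int\exp\Big[-\tfrac12|g|^2-\sum_iR_i\{\xi_i(s)\}\Big]dg,\qquad \xi_i(s)=sx_i^\top k+\tilde z_i^\top\{\alpha(s)-\alpha(0)+T(s)g\}.
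$$

Thus $\dot\xi_i=\gamma_i-\frac12\tilde z_i^\top Pg$, with $\gamma_i=x_i^\top k+\tilde z_i^\top\dot\alpha$. Completing the square in $\dot\alpha$, and using $P^2\preceq P^{(2)}$, gives
$$
\sum_iw_i^*\gamma_i^2+\dot\alpha^\top(I-H)\dot\alpha=k^\top J(w^*)k+|P\alpha(0)|^2\lesssim\|u\|_{a^*}^2. \tag{14}
$$
By (T3), (10) and (14), $\sum_i\|\dot\xi_i\|_{L^4}^2\lesssim\|u\|_{a^*}^2$.

Let $Y=\sum_iR_i'\dot\xi_i$. Since $\mathrm ER_i'=0$, the deterministic parts of $\dot\xi_i$ and $\ddot\xi_i$ do not contribute to $\mathrm E(R_i'\dot\xi_i)$ or $\mathrm E(R_i'\ddot\xi_i)$. Hence (12) gives
$$
\dot\Delta=-\tfrac12\operatorname{tr}(P\operatorname{Cov}\Phi),\qquad \ddot\Delta=-\sum_i\mathrm E(R_i''\dot\xi_i^2)+\operatorname{tr}(\ddot T\operatorname{Cov}\Phi)+\operatorname{Var}Y .
$$
The score bound follows from (12) and $\operatorname{tr}(P_jH)\lesssim\bar D_j$.

The first term of $\ddot\Delta$ is $\lesssim\bar v^{1/2}\|u\|_{a^*}^2$ in absolute value, by Cauchy–Schwarz. The second is $\lesssim\bar v\|u\|_{a^*}^2$ in absolute value, because $\pm\ddot T\preceq P^{(2)}$. For the third,
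$$
\nabla Y=\sum_iR_i''\dot\xi_i\tilde z_i-\tfrac12P\Phi,
$$
so the Poincaré inequality, (10) and (12) give $\operatorname{Var}Y\lesssim\bar v\|u\|_{a^*}^2$. This proves the information bound.

Finally, $\dot a^*=A_{w^*}^{1/2}\{\dot\alpha-\operatorname{Cov}(g,Y)\}$ and $|\operatorname{Cov}(g,Y)|^2\lesssim\operatorname{Var}Y$. The last claim follows from (14). ∎

### A.4 Proof of Theorem 2

We first locate the variational fit. Let $\omega=e^{C_1B}(\bar v\bar D)^{1/2}$, and consider the compact convex set
$$
\mathcal W=\{w:\ \tfrac12\le w_i/w_i^*\le2\text{ for all }i,\ \ |w-w^*|\le\omega\}.
$$
Until $C_1$ is fixed, implied constants do not depend on it.

For $w\in\mathcal W$, put $v_i=z_i^\top A_wz_i\lesssim\bar v_i$. The Jacobian of $w\mapsto v$ has entries $-(z_i^\top A_wz_l)^2$. It is symmetric with absolute row sums $\lesssim\bar v$, so $|v-v^*|\lesssim\bar v\omega$. Since $\sum_i\bar v_i^2\le\bar v\bar D$, (4) and (13) give
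$$
|\mu(m^*,v)-\mu^*|\lesssim\bar v\omega .
$$

With $v$ held fixed, let $a$ minimize the strongly convex function
$$
\sum_i\{\psi(m_i,v_i)-y_im_i\}+\tfrac12a^\top S_\lambda a .
$$
Its gradient at $a^*$ is $Z^\top\{\mu(m^*,v)-\mu^*\}$, which has $\bar A$-norm $\lesssim\bar v\omega\le e^{C_1B}$. On the ball $\|a-a^*\|_{\bar A^{-1}}\le\bar v^{-1/2}$ we have $|m_i-m_i^*|\le1$, so by (4) the Hessian is $\gtrsim\bar A^{-1}$ there. If $C_0$ is large compared with $C_1$, convexity places the minimizer inside this ball, and
$$
|m-m^*|\le\|a-a^*\|_{\bar A^{-1}}\lesssim\bar v\omega,\qquad \max_i|m_i-m_i^*|\lesssim\bar v^{3/2}\omega .
$$

The updated weights $w_i'=w(m_i,v_i)$ satisfy $|w_i'-w_i^*|\lesssim|m_i-m_i^*|+\bar v_i$. Hence
$$
|w'-w^*|\lesssim\bar v\omega+(\bar v\bar D)^{1/2},\qquad \max_i|w_i'-w_i^*|\lesssim e^{C_1B}\bar v^{1/2}.
$$
Fix $C_1$ large, and then $C_0$ larger. The continuous map $w\mapsto w'$ then sends $\mathcal W$ into itself. By Brouwer's theorem it has a fixed point. This point solves (2), so it is the variational fit.

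Put $\chi=\bar v^{3/2}\bar D^{1/2}\le1$. Since $S_\lambda(a-a^*)=Z^\top(\mu^*-\mu)$, the fit satisfies
$$
\|\mu-\mu^*\|_{\bar\Sigma}^2=|\mu-\mu^*|^2+\|a-a^*\|_{S_\lambda}^2\lesssim\chi^2,\qquad |w-w^*|\lesssim(\bar v\bar D)^{1/2},\qquad \max_i|w_i-w_i^*|\lesssim\bar v^{1/2}. \tag{15}
$$
As $K_j\preceq\bar D_j\bar\Sigma$, we also have $\|a_j-a_j^*\|_j=\|\mu-\mu^*\|_{K_j}\lesssim\chi\bar D_j^{1/2}$. So $\|u\|_a$ and $\|u\|_{a^*}$ are comparable, and (8) follows from Lemma 2 and (11).

For (7), Cauchy–Schwarz and (15) give
$$
|k^\top X^\top(\mu-\mu^*)|+\Big|\sum_jr_j(\|a_j\|_j^2-\|a_j^*\|_j^2)\Big|\lesssim\chi\|u\|_a .
$$
Along the segment from $w^*$ to $w$, the derivative of $\sum_jr_jD_j$ with respect to $w_i$ is $\tilde z_i^\top P\tilde z_i$. By (10), this gradient has norm $\lesssim\bar v^{1/2}\|u\|_a$. Therefore
$$
\Big|\sum_jr_j\{D_j(w)-D_j(w^*)\}\Big|\lesssim\bar v\bar D^{1/2}\|u\|_a .
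$$
Combine these bounds with (3), Lemma 2 and $\sum_j|r_j|\bar D_j\le\bar D^{1/2}\|u\|_a$. ∎

### A.5 Proofs of Theorems 3 and 4

Take $B=(\ln n)^{2/3}$, so that $e^{CB}=n^{o(1)}$. Bounds on random quantities now hold with probability tending to one. The symbol $\lesssim$ also absorbs $O_p(1)$ factors, powers of $\ln n$, and the constants in (C1)–(C3).

Let $\beta^0$ and $\eta^0$ be the realized random effects and linear predictors. By (C1), with probability tending to one, $\max_i|\eta_i^0|\le B$ and $\theta^0$ is $B$-regular. Let $w_i^0$ be $b''$ evaluated at $\eta_i^0$ clipped to $[-B,B]$, and put $F^0=F(w^0)$.

**Lemma 3.** *At $\theta^0$ we have $\|a^*\|_{S_\lambda}^2\lesssim\bar D$ and $\max_i|w_i^*-w_i^0|\lesssim n^{-\delta/2}$. Moreover, for all $u$,*
$$
|u^\top\{\mathcal I_{\rm c}(w^*,a^*)-F^0\}u|\lesssim n^{-\delta/2}\|u\|_{\bar F}^2 .
$$

*Proof.* Transform each block so that $S_\lambda=I$. Then $\beta^0$ is standard normal and $|z_i|^2=K_{ii}=O(1)$. Write $A=A_{w^0}$, $\Sigma=\Sigma_{w^0}$ and $M=I-A=Z^\top\Sigma^{-1}Z$, and let $\Pi_j$ project onto block $j$. Then
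$$
D_j(w^0)=\operatorname{tr}(\Pi_jM),\qquad 2G(w^0)_{jl}=\operatorname{tr}(\Pi_jM\Pi_lM).
$$
Since $M\lesssim\bar M$, we have $\mathrm E\,\beta^{0\top}M\beta^0\lesssim\bar D$.

*Linearization.* Let $\varepsilon=y-b'(\eta^0)$ and $a^\circ=M\beta^0+AZ^\top\varepsilon$. With $\zeta=\eta^0-m^*$, the identity $a^*=Z^\top(y-\mu^*)$ gives
$$
a^\circ-a^*=AZ^\top\{W^0\zeta-b'(\eta^0)+\mu^*\}.
$$
Given $y$, the vector $\beta^0$ is a draw from the posterior. Lemma 1 and (T3) therefore give $|\zeta_i|\lesssim\bar v_i^{1/2}$ simultaneously for all $i$. This proves the claim about the weights. It also shows that the $i$th entry in braces is $\lesssim\bar v_i$ in absolute value. Since $AZ^\top$ has operator norm $\lesssim1$,
$$
|a^\circ-a^*|\lesssim(\bar v\bar D)^{1/2}. \tag{16}
$$

*Quadratic terms.* Let $\Lambda$ be $\Pi_j$ or $\Pi_jM\Pi_l$. We claim that
$$
|a^{\circ\top}\Lambda a^\circ-\operatorname{tr}(\Lambda M)|\lesssim\bar D^{1/2}+\check v^{1/2}\bar D. \tag{17}
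$$
Condition on a value of $\beta^0$ for which no clipping occurs. The $\varepsilon_i$ are then independent and centered, with variances $w_i^0$ and fourth moments $\lesssim1$. The terms in (17) that involve $\varepsilon$ have total mean $\operatorname{tr}(\Lambda AM)$ and variance $\lesssim\operatorname{tr}M+|M\beta^0|^2\lesssim\bar D$. Since $AM+M^2=M$, it remains to compare $\beta^{0\top}L\beta^0$ with $\operatorname{tr}L$, where $L=M\Lambda M$.

The matrix $L$ depends on $\beta^0$ through the weights, so we apply (T4) to $f(\beta^0)=L\beta^0$. Let $\tau_i=dw_i^0/d\eta_i^0$, so that $|\tau_i|\lesssim1$. Since $dM=AZ^\top(dW^0)ZA$, the Jacobian of $f$ is $L$ plus at most three terms
$$
L_1AZ^\top\operatorname{diag}(\phi)Z,\qquad \phi_i=\tau_iz_i^\top AL_2\beta^0, \tag{18}
$$
one for each factorization $L=L_1ML_2$. Here $L_1$ is $I$, $M\Pi_j$ or $M\Pi_jM\Pi_l$. The matrix $L_2$ is either $I$ or a contraction times $M$, so $|\phi|^2\lesssim\beta^{0\top}M\beta^0$.

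As $|z_i|=O(1)$, the Frobenius norm of (18) is $\lesssim|\phi|$. Its trace is $\sum_i\phi_iz_i^\top L_1Az_i$. Substitute $M=I-A$ in $L_1^\top z_i$. Every nonzero term that results is $z_i$, or $\Pi_jz_i$, or a contraction applied to $Az_i$ or $A\Pi_jz_i$. By (C2) and $A\preceq I$, it follows that $|A^{1/2}L_1^\top z_i|\lesssim\check v^{1/2}$. The trace of (18) is therefore, in absolute value,
$$
\lesssim\check v^{1/2}\sum_i|\phi_i|\bar v_i^{1/2}\le(\check v\bar D)^{1/2}|\phi| .
$$
Thus $|\operatorname{div}f-\operatorname{tr}L|\lesssim\check v^{1/2}\bar D$. Also $\mathrm E|f|^2+\mathrm E\|\nabla f\|_{\rm Frob}^2\lesssim\bar D$. Now (T4) gives (17).

*Linear terms.* Fix $k$ with $k^\top\bar Jk=1$, and let $h=\Pi_jZ^\top\Sigma^{-1}Xk$, so that $|h|\lesssim1$. The variable $h^\top AZ^\top\varepsilon$ has conditional mean zero and variance $\lesssim1$. The Jacobian of $f=Mh$ is a sum of two terms of the form (18). In the first, $L_1=I$ and $\phi_i=\tau_iz_i^\top Ah$. In the second, $L_1=M\Pi_j$ and $\phi_i=\tau_i(\Sigma^{-1}Xk)_i/w_i^0$. In both $|\phi|\lesssim1$, so the preceding argument gives
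$$
|h^\top a^\circ|\lesssim1+(\check v\bar D)^{1/2}. \tag{19}
$$
Applying this to a basis of $\mathbb R^p$ makes it uniform in $k$.

By (17), $|a^\circ|^2\lesssim\bar D$. By (16), the same holds for $a^*$, and so do (17) and (19). Substitution in (6), together with (C2) and (C3), gives the stated bound for $\mathcal I_{\rm c}(w^0,a^*)$. Finally, (11) allows $w^0$ to be replaced by $w^*$. ∎

**Lemma 4.** *With probability tending to one, every $\theta\in\Theta_n$ is $(B+3)$-regular and satisfies $\|u\|_{a^*(\theta)}\lesssim\|u\|_{\bar F}$, $\max_i|w_i^*(\theta)-w_i^0|\lesssim t_n^{-4}$, and*
$$
|u^\top\{\mathcal I(\theta)-F^0\}u|\lesssim t_n^{-4}\|u\|_{\bar F}^2\quad\text{for all }u. \tag{20}
$$

*Proof.* On $\Theta_n$ we have $|\rho-\rho^0|=O(t_n^{-4})$, so barred quantities change only by bounded factors. Move along a segment from $\theta^0$, and put
$$
\varrho(\theta)=\|(\kappa-\kappa^0,\ a^*(\theta)-a^*(\theta^0))\|_{\bar Q}.
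$$
Suppose that, up to some point of the segment, the parameter is $(B+3)$-regular and $\varrho\le t_n^2$.

Since $t_n^2\le\bar D^{1/2}$, Lemma 3 and (C3) give $\|u\|_{a^*(\theta)}\lesssim\|u\|_{\bar F}$ up to that point. Integrating the last bound of Lemma 2 gives $\varrho\lesssim t_n$, and hence $\varrho<t_n^2/2$. By (C2),
$$
\max_i|m_i^*(\theta)-m_i^*(\theta^0)|\le(q+1)\check v^{1/2}\varrho\lesssim t_n^{-4}.
$$
Thus $|m_i^*(\theta)|\le B+2$. By (T3) and a union bound, the posterior gives probability at least $3/4$ to $\{\max_i|\eta_i|<B+3\}$.

Both suppositions have been strictly improved. By continuity in $\theta$ they hold on the whole segment. The claim about the weights follows from (13) and Lemma 3. Then (20) follows from Lemmas 2 and 3, and from (11) with $t\lesssim t_n^{-4}$. ∎

*Proof of Theorem 3.* We first show that $\bar F^{-1/2}F^0\bar F^{-1/2}$ and its inverse are tight. Write $\Sigma=\Sigma_{w^0}$. By (C1), $\mathrm E(w_i^0)^{\pm2}=O(1)$ uniformly in $i$.

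For any vector $x$,
$$
x^\top\Sigma_w^{-1}x=\min_\beta\Big\{\sum_iw_i(x_i-z_i^\top\beta)^2+\beta^\top S_\lambda\beta\Big\}.
$$
Inserting the minimizer for unit weights gives $\mathrm E\Sigma^{-1}\preceq O(1)\bar\Sigma^{-1}$. With $2r^\top Gr\le\sum_jr_j^2D_j$ and (C3), this proves tightness from above.

For the inverse, let $h=\bar\Sigma^{-1}Xk$ and $\Omega=\bar\Sigma^{-1}(\sum_jr_jK_j)\bar\Sigma^{-1}$. Cauchy–Schwarz gives
$$
(k^\top\bar Jk)^2\le k^\top J(w^0)k\cdot h^\top\Sigma h,\qquad (2r^\top\bar Gr)^2\le2r^\top G(w^0)r\cdot\operatorname{tr}(\Omega\Sigma\Omega\Sigma).
$$
The last factors are polynomials of degree at most two in the $1/w_i^0$, with nonnegative coefficients. Their expectations are therefore $O(k^\top\bar Jk)$ and $O(r^\top\bar Gr)$. They are also nonnegative quadratic forms in $k$ and $r$ of fixed dimension, so the corresponding $O_p$ bounds are uniform in $k$ and $r$. This proves tightness of the inverse.

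Now use linear coordinates in which $\bar F=I$, and put $U_n=\nabla\ell(\theta^0)$. By (20), uniformly for $|u|\le t_n$,
$$
\ell(\theta^0+u)-\ell(\theta^0)=u^\top U_n-\tfrac12u^\top F^0u+o_p(1),\qquad \nabla\ell(\theta^0+u)=U_n-F^0u+o_p(1). \tag{21}
$$
Likelihood ratios have mean one. Taking $u$ to be plus or minus each coordinate vector therefore shows that $U_n$ is tight.

We identify its limit by the method of Sweeting (1980). Fix $u$. Conditions (C1)–(C3) also hold at $\theta^0+u$, with different constants. The results above thus show that the log-likelihood ratio is tight under both parameter values, so the two sequences of laws are contiguous.

Couple the random effects under the two values by rescaling each $\beta_j^0$. By (C1)–(C3), every linear predictor then changes by $\lesssim n^{-\delta/2}$, and by (11) the matrix $F^0$ changes by $o_p(1)$. Apply (20) under each parameter value. It follows that the statistic $\mathcal I(\theta^0)$ has the same subsequential limit laws under both.

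Take a subsequence along which $\{U_n,\mathcal I(\theta^0)\}$ converges in law under $\theta^0$, to $(U_\infty,F_\infty)$ say. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives
$$
\mathrm E\{f(F_\infty)\exp(u^\top U_\infty-\tfrac12u^\top F_\infty u)\}=\mathrm Ef(F_\infty)
$$
for every $u$ and every bounded continuous $f$. Hence $U_\infty\mid F_\infty\sim\mathcal N(0,F_\infty)$.

By (20) and (21), $\ell$ is strictly concave on $\Theta_n$ and its gradient points inwards on the boundary. Its maximizer satisfies
$$
\tilde\theta-\theta^0=(F^0)^{-1}U_n+o_p(1),\qquad 2\{\ell(\tilde\theta)-\ell(\theta^0)\}=U_n^\top(F^0)^{-1}U_n+o_p(1).
$$
Pass to a further subsequence along which $c_n/|c_n|$ converges, and condition on $F_\infty$. This gives (9). The limits do not depend on the subsequence. ∎

*Proof of Theorem 4.* Keep the coordinates in which $\bar F=I$. By Lemma 4 and (C4), Theorem 2 applies throughout $\Theta_n$, and
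$$
\sup_{\Theta_n}|\nabla\underline\ell-\nabla\ell|\lesssim n^{-\delta/2}=t_n^{-5}.
$$
So both expansions in (21) hold for $\underline\ell$, with the same $U_n$ and $F^0$. Its maximum over $\Theta_n$ is therefore interior, and every stationary point equals $\theta^0+(F^0)^{-1}U_n+o_p(1)$.

By (8) and (20), $\mathcal I_{\rm c}(\hat w,\hat a)=F^0+o_p(1)$. By (11), (15) and Lemma 4, $F(\hat w)=F^0+o_p(1)$. The limits follow as before. ∎

### A.6 Proof of Theorem 5

The posterior and the variational fit both factorize over cells. In cell $l$, let $a_l$ and $v_l$ be the variational mean and variance, and let $W_l$ be the sum of the fitted means. Then $v_l=1/(\lambda+W_l)$.

(a) Here $K_{ii}=1/N$, $\check v=\bar v=1/(2N)$, $\bar D=d/2$ and $\bar G=d/8$. So (C1)–(C3) hold. Also $\max_i|\eta_i^0|=o_p(1)$, so $F^0/\bar F\to1$ in probability. The proof of Theorem 3 gives the first limit.

The cell totals $Y_l$ satisfy $\max_l|Y_l/N-1|=o_p(1)$, and $\lambda/N\to1$ uniformly on $\Theta_n$. The fit solves $\lambda a_l+Ne^{a_l+v_l/2}=Y_l$ with $v_l\le1/\lambda$. Hence, uniformly in $l$ and on $\Theta_n$,
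$$
a_l=o_p(1),\qquad 2Nv_l=1+o_p(1),\qquad W_lv_l=\tfrac12+o_p(1).
$$

Fix a cell, and put $s=v_l^{1/2}$, $h=W_lv_l$ and $g=(\beta_l-a_l)/s$. The posterior density of $g$ is proportional to $\exp(-g^2/2-R)$, where
$$
R=hs^{-2}\{e^{sg-s^2/2}-1-sg-\tfrac12s^2(g^2-1)\}=h\sum_{\nu\ge3}\frac{s^{\nu-2}}{\nu!}\mathrm{He}_\nu(g)
$$
and $\mathrm{He}_\nu$ are the Hermite polynomials. Since $R\ge-hg^2/2$, posterior moments are smooth functions of $(s,h)$ near $(0,\frac12)$.

Under the standard normal law, $R$ is orthogonal to $1$, $\mathrm{He}_1$ and $\mathrm{He}_2$. Also $\mathrm E(\mathrm{He}_1\mathrm{He}_3^2)=0$ and $\mathrm E(\mathrm{He}_2\mathrm{He}_3^2)=36$. Expanding $e^{-R}$ in $s$ gives the posterior moments
$$
\mathrm Eg=O(s^3),\qquad \mathrm Eg^2-1=\tfrac12h^2s^2+O(s^3).
$$
Consequently, uniformly on $\Theta_n$,
$$
\partial_\rho\underline\ell-\partial_\rho\ell=\frac\lambda2\sum_l(\mathrm E\beta_l^2-a_l^2-v_l)=\frac\lambda2\sum_lv_l^2\{\tfrac18+o_p(1)\}=\frac d{64N}\{1+o_p(1)\}.
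$$
After division by $(d/8)^{1/2}$ this tends to $(\tau/512)^{1/2}$. Adding it to the score expansion in (21) gives both the existence of $\hat\rho$ and its limit.

(b) Here $\check v\asymp1/d$, $\bar v\sim1/N$, $\bar D\sim d$, $\bar G\sim d/2$ and $\bar J\sim\lambda^0d$. So (C1)–(C4) hold. By Lemma 4 and (15), $\min_lW_l\gtrsim N$ at $\hat\theta$. Theorem 1 then bounds the gap by $\sum_l1/(12W_l)=o_p(1)$.

By the proof of Theorem 4,
$$
\mathcal I(\hat\theta)_{\kappa\kappa}=J(\hat w)+o_p(d),\qquad J(\hat w)=\sum_l\frac{\hat\lambda W_l}{\hat\lambda+W_l}=\lambda^0d+o_p(d).
$$
On the other hand, $v_l\to0$ and $W_lv_l\to1$ uniformly in probability. So (5) gives
$$
(\mathcal I_{\rm v})_{\kappa\kappa}=J(\hat w)-\sum_lW_l^2(e^{v_l}-1-v_l)=(\lambda^0-\tfrac12)d+o_p(d).\qquad∎
$$
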